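# Determinacy of Boolean Conjunctive Queries over Tuple-Independent Databases Is Undecidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of views determines a query if the answers to the views always fix the answer to the query. View-based access control relies on this notion to decide which queries may be granted. In this paper, we study determinacy when the database is probabilistic and the answers are probabilities.

We prove that over finite tuple-independent databases of unbounded size, determinacy is undecidable already for Boolean conjunctive queries, with self-joins and without constants. No algorithm decides whether the probabilities of $V_1,\dots,V_k$ determine the probability of $V_1\wedge V_2$. For the same queries, determinacy is known to be decidable under both set and bag semantics. Allowing head variables, we give one fixed policy of thirteen safe, self-join-free views for which it is undecidable whether a given conjunction of tuples is determined. Determinacy becomes decidable if the views and the query are Boolean and have neither self-joins nor constants. It is also decidable, even for unions of conjunctive queries, if the databases may have arbitrary correlations.

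## 1. INTRODUCTION

An authorization policy lists the views that a user may see, and a query is granted when its answer follows from those views [16, 19]. Rastogi, Suciu and Welbourne [14] carried this principle over to uncertain data, where the value of a view is the probability of each of its tuples. They observed that rewriting a query in terms of the views is then no longer enough, because the probability of the rewriting need not follow from the probabilities of the views. For tuple-independent data they rely on sufficient conditions from [15]. This leaves a basic question: which queries do the views determine?

We show that no algorithm answers this question, even when the user sees only finitely many numbers and asks for the conjunction of two views. On deterministic data such a query is trivially answerable, so the difficulty is due to the uncertainty alone.

## 2. MOTIVATING APPLICATION

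### 2.1 Data

An *instance* is a finite set of tuples over an infinite domain. A *probabilistic database* is a distribution on finitely many instances. Following [14], we consider three classes. The class $\mathcal{ALL}$ contains all probabilistic databases, and $\mathcal{DET}$ those with a single instance. The class $\mathcal{IND}$ contains the *tuple-independent databases* (TIDs), in which each tuple is present independently with its own probability. A tuple is *possible* if its probability is positive and *certain* if it is 1. A *flag* is a relation of arity zero.

A conjunctive query (CQ) is a nonempty conjunction of relational atoms, with some variables existentially quantified. It is *Boolean* if all variables are quantified, and *self-join-free* if no relation occurs twice. A *grounding* of a query substitutes constants for its head variables. We write $q(D)$ for the probability of a Boolean query $q$ in $D$, or $\Pr[q]$ when $D$ is clear.

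### 2.2 Privacy Policy

A policy is a finite set $\mathbf V$ of views. Two databases *agree* on a query if they give the same probability to each of its groundings.

**DEFINITION 2.1 (DETERMINACY).** *$\mathbf V$ determines $Q$ over a class $\mathcal C$ if any two databases in $\mathcal C$ that agree on all views in $\mathbf V$ also agree on $Q$.*

In the terms of [14], this says that $Q$ has a certain answer on every database, over every finite domain. If the views are granted unconditionally, it is exactly the condition under which a sound algorithm can always answer $Q$ without noise.

**Example 2.2** In an RFID database, let the flag $Z$ say that Alice is in the lab, and let $U(x)$ say that Bob carries object $x$. A user is granted the views $Z\wedge U(x)$ and $Z\wedge\exists x\,U(x)$. On deterministic data the second view is redundant. On a TID it is not. If the first view returns two objects with probabilities $v_1,v_2>0$ and the second returns $v$, then $\Pr[Z]=v_1v_2/(v_1+v_2-v)$. Together, the two views reveal a probability that neither reveals alone.

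### 2.3 Problem Statement

We ask whether determinacy can be decided from the views and the query. Our main result is the following.

**THEOREM 2.3.** *The following problem is undecidable, and is complete for the co-recursively enumerable sets. Given Boolean CQs $V_1,\dots,V_k$ without constants, over relations of arity at most three, decide whether they determine $V_1\wedge V_2$ over $\mathcal{IND}$. The schema is part of the input and self-joins are allowed.*

Thus every sound test misses some determined queries, and there is no computable bound on the size of a smallest counterexample. We make the following contributions:

- We prove Theorem 2.3 in Secs. 3–5.
- We show that with head variables, undecidability holds for one fixed policy of safe, self-join-free views, in Sec. 6.1.
- We give decision procedures for two cases, in Secs. 6.2 and 6.3.

| Views and query | $\mathcal{DET}$ | $\mathcal{IND}$ | $\mathcal{ALL}$ |
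|---|---|---|---|
| Boolean CQs, no self-joins or constants | decidable [13] | PTIME (Thm. 6.3) | decidable (Thm. 6.4) |
| Boolean CQs | decidable [13] | undecidable (Thm. 2.3) | decidable (Thm. 6.4) |
| CQs | undecidable [7] | undecidable for fixed views (Thm. 6.1) | decidable (Thm. 6.4) |

Table 1: Determinacy over the three classes

## 3. THE APPROACH

Views cannot impose constraints on a database. They only say that two databases agree. Our plan is to choose views such that two databases can agree on them, and still differ on the query, only if they encode a root of a given Diophantine equation.

### 3.1 Twin Systems

We first put the problem in a more convenient form.

**DEFINITION 3.1 (TWIN SYSTEM).** *A twin system consists of three finite sets of Boolean CQs, called positive, steady and moving. A solution with ratio $t$, where $t>0$ and $t\ne1$, is a pair of TIDs $D,D'$ such that:*

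- *$q(D)>0$ and $q(D')>0$ for each positive $q$;*
- *$q(D')=q(D)$ for each steady $q$;*
- *$q(D')=t\cdot q(D)$ for each moving $q$.*

*The system is flexible if it has a solution with ratio $t$ for every $t\neq1$ sufficiently close to 1.*

A query that is both steady and moving has probability 0 in both databases.

**LEMMA 3.2.** *From a twin system one can compute Boolean CQs $V_1,\dots,V_k$, using three new flags and no new constants, such that the system has a solution iff these views do not determine $V_1\wedge V_2$ over $\mathcal{IND}$.*

**Proof** Take fresh flags $Z,\bar Z,Y$. Let $V_1=Z\wedge\bar Z$, and let $V_2$ be the conjunction of $Y$, $\bar Z$ and all positive queries. The other views are the steady queries, and $Z\wedge q$ for each moving $q$. Note that $\Pr[V_1\wedge V_2]=\Pr[Z]\Pr[V_2]$.

Suppose $D,D'$ agree on the views but not on $V_1\wedge V_2$. Then $V_2$ has positive probability in both, and hence so do $\bar Z$ and the positive queries. Also $z=Z(D)$ differs from $z'=Z(D')$. Agreement on $V_1$ shows that neither is 0. The views $Z\wedge q$ now show that $D,D'$ is a solution with ratio $z/z'$.

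Conversely, take a solution with ratio $t$. Choose $z,z'\in(0,1)$ with $z=tz'$. Give $(Z,\bar Z)$ the probabilities $(z,z')$ in $D$ and $(z',z)$ in $D'$. Give $Y$ positive probabilities that make $V_2(D)=V_2(D')$. The databases then agree on all views and differ on $V_1\wedge V_2$. □

### 3.2 A Product Formula

Our constructions rest on a conditional independence. The *block* of an element $x$ is the set of tuples whose first attribute is $x$. A Boolean CQ $\exists x\,\varphi(x)$ is *rooted* if $x$ is the first argument of every atom.

**LEMMA 3.3.** *Fix a TID, a rooted query $c$ and a set $X$ of elements. Let the event $d$ depend only on the blocks of elements in $X$, and the event $g$ only on the other blocks. Then $\Pr[d\wedge g]=\Pr[d]\Pr[g]$, and*
$$\Pr[\neg c\wedge d\wedge g]\cdot\Pr[\neg c]=\Pr[\neg c\wedge d]\cdot\Pr[\neg c\wedge g].$$

**Proof** Distinct blocks are independent. Write $\neg c=n_1\wedge n_2$, where $n_1$ says that $c$ has no witness $x\in X$ and $n_2$ that it has none outside $X$. Both sides of the equation equal $\Pr[n_1\wedge d]\Pr[n_2\wedge g]\Pr[n_1]\Pr[n_2]$. □

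## 4. ARITHMETIC IN ONE DATABASE

In this section we allow ourselves explicit constraints on a single TID. Sec. 5 shows how views can enforce them.

**DEFINITION 4.1 (CONSTRAINT SYSTEM).** *A constraint system is a finite set of conditions of the forms*
$$\Pr[q]=0,\qquad \Pr[q]<1,\qquad \Pr[q]=\Pr[\tilde q]>0,$$
*where $q,\tilde q$ are Boolean CQs without constants.*

### 4.1 Polynomial Equations

**LEMMA 4.2.** *Given Boolean CQs $q_1,\dots,q_n$ without constants and an integer polynomial $P$, one can compute a constraint system, using fresh relations of arity at most one, with the following property. A TID over the original schema extends to a solution iff all $\Pr[q_i]$ lie in $(0,1)$ and $P(\Pr[q_1],\dots,\Pr[q_n])=0$.*

**Proof** We represent a real variable $\alpha\in(0,1)$ by the probability of a fresh flag $Y_\alpha$, with the constraints $\Pr[Y_\alpha]=\Pr[Y_\alpha]>0$ and $\Pr[Y_\alpha]<1$. Equality of variables is a constraint. We express further relations among variables in five steps. Every use of a step has its own auxiliary relations, so the steps can be combined freely, provided all intermediate values lie in $(0,1)$.

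*Step 1: products.* To express $\gamma=\alpha\beta$, take a fresh flag $Y$ and require $\Pr[Y]=\Pr[Y_\beta]>0$ and $\Pr[Y_\gamma]=\Pr[Y_\alpha\wedge Y]>0$.

*Step 2: products of complements.* We give constraints $F(p_0,p_1,p_2,p_3)$ that imply
$$(1-p_0)(1-p_3)=(1-p_1)(1-p_2),\tag{1}$$
and that can be satisfied whenever (1) holds and $p_0<\min(p_1,p_2)$. Take fresh unary relations $R,S,M_1,M_2$, and let
$$c=\exists x\,(R(x)\wedge S(x)),\qquad d_j=\exists x\,(M_j(x)\wedge R(x))\quad(j=1,2).$$
Let $d_0$ be true and $d_3=d_1\wedge d_2$. The constraints are $\Pr[\exists x\,(M_1(x)\wedge M_2(x))]=0$ and
$$\Pr[c\wedge d_j]=\Pr[Y_{p_j}\wedge d_j]>0\qquad(j=0,1,2,3).$$
The latter say that $p_j=\Pr[c\mid d_j]$. By the former, $d_1$ and $d_2$ depend on disjoint sets of blocks. Lemma 3.3 gives (1).

For the converse, choose $\delta\in(0,1)$ with $(1-\delta)^2>1-p_0$, and use three elements $1,2,3$. For $j=1,2$, make $M_j(j)$ certain, give $S(j)$ the probability
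$$s_j=1-(1-\delta)\frac{1-p_j}{1-p_0}\in(\delta,1),$$
and give $R(j)$ the probability $\delta/s_j$. Make $R(3)$ certain, and give $S(3)$ the probability $1-(1-p_0)/(1-\delta)^2$. Then $\Pr[\neg c]=1-p_0$. For $j=1,2$, conditioning on $d_j$ multiplies this by $(1-s_j)/(1-\delta)=(1-p_j)/(1-p_0)$. Conditioning on $d_3$ applies both factors. So all constraints hold.

*Step 3: the operation $\alpha\oplus\beta=\alpha+\beta+\alpha\beta$.* To express $\gamma=\alpha\oplus\beta$, take a fresh variable $\nu$ and require $F(\alpha^2,\gamma^2,\alpha,\nu)$ and $F(\beta^2,\nu,\beta,\gamma)$. The two instances of (1) simplify to
$$(1+\alpha)(1-\nu)=1-\gamma^2,\qquad(1+\beta)(1-\gamma)=1-\nu.$$
They imply $(1+\alpha)(1+\beta)=1+\gamma$. Conversely, if $\gamma=\alpha\oplus\beta<1$, both hold for $\nu=1-(1-\gamma^2)/(1+\alpha)\in(\gamma^2,1)$. The order conditions of Step 2 hold because $\alpha,\beta<\gamma$.

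*Step 4: midpoints.* To express $\alpha+\beta=2\mu$, take a fresh variable $\eta$, put $\kappa=\eta\mu^2$ and $\lambda=\eta\alpha\beta$, and require
$$\lambda\cdot\big((\kappa\alpha)\oplus(\kappa\beta)\big)=\kappa\cdot\big((\lambda\mu)\oplus(\lambda\mu)\big).$$
The two sides are $\kappa\lambda(\alpha+\beta+\kappa\alpha\beta)$ and $\kappa\lambda(2\mu+\lambda\mu^2)$. Since $\kappa\alpha\beta=\lambda\mu^2$, they are equal iff $\alpha+\beta=2\mu$. For small $\eta$ all intermediate values lie in $(0,1)$.

*Step 5: polynomials.* Introduce variables $\alpha_i$ with $\Pr[q_i]=\Pr[Y_{\alpha_i}]>0$, and a fresh variable $\eta$. The polynomial $\eta(1-\eta)P(\alpha_1,\dots,\alpha_n)$ has no constant term, and its coefficients sum to zero. It can therefore be written as $\sum_{i=1}^N m_i-\sum_{i=1}^N m_i'$, where the $m_i,m_i'$ are nonconstant monomials with coefficient one. Add copies of $\eta$ to both sums until $N$ is a power of two. Compute the monomials by Step 1 and the two averages by Step 4, and require the averages to be equal. This holds iff $P(\alpha_1,\dots,\alpha_n)=0$. □

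### 4.2 Integers

Polynomial equations over the reals are decidable, so we need a source of integers. Take unary relations $R,S$ and a binary relation $N$. Call an element $x$ *on* if $R(x)\wedge S(x)$ holds. Define
$$r=\exists x\,R(x),\qquad s=\exists y\,S(y),\qquad \ell=\exists x\exists y\,(R(x)\wedge S(y)\wedge N(x,y)),$$
$$k_m=\exists x_1\cdots\exists x_m\Big(\bigwedge_{i}\big(R(x_i)\wedge S(x_i)\big)\wedge\bigwedge_{i<j}N(x_i,x_j)\Big)\qquad(1\le m\le4).$$
For $m=1,2,3$ put $e_m=(\Pr[k_m]-\Pr[k_{m+1}])/(1-\Pr[k_1])$. Consider the conditions:

1. $\Pr[\exists x\,N(x,x)]=0$.
2. The probabilities of $r,\ s,\ \ell,\ k_1\wedge\ell,\ k_1,\dots,k_4$ lie in $(0,1)$.
3. $\Pr[r]\Pr[s]=\Pr[k_1]+\Pr[\ell]-\Pr[k_1\wedge\ell]$.
4. $2e_2=e_1(e_1-1)$ and $6e_3=e_1(e_1-1)(e_1-2)$.

**LEMMA 4.3.** *The values of $e_1$ on TIDs satisfying conditions 1–4 are exactly the integers $n\ge4$.*

**Proof** The query $k_1\vee\ell$ implies $r\wedge s$, and condition 3 says that they have equal probability. So they are almost surely equivalent.

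By condition 2, no tuple of $R$ or $S$ is certain. Let $x\ne y$, with $R(x)$ and $S(y)$ possible. The event that $R=\{x\}$ and $S=\{y\}$ has positive probability and is independent of $N$. On this event $r\wedge s$ holds, and $k_1\vee\ell$ is equivalent to $N(x,y)$. Hence $N(x,y)$ is certain. Together with condition 1, this shows that almost surely $k_m$ holds iff at least $m$ elements are on.

Elements are on independently, with probabilities $\pi_x<1$. Thus $e_m$ is the $m$-th elementary symmetric function of the odds $w_x=\pi_x/(1-\pi_x)$. Newton's identities and condition 4 give
$$\sum_x w_x^2=e_1^2-2e_2=e_1,\qquad\sum_x w_x^3=e_1^3-3e_1e_2+3e_3=e_1.$$
Therefore $\sum_x w_x(1-w_x)^2=0$, and every $w_x$ is 0 or 1. So $e_1$ is the number of elements that can be on. It is at least 4 because $\Pr[k_4]>0$.

Conversely, take $n\ge4$ elements. Give each $R(x)$ probability $2/3$ and each $S(x)$ probability $3/4$, and let $N$ be the inequality relation with certainty. Then $e_m=\binom nm$ and all conditions hold. □

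**PROPOSITION 4.4.** *From an integer polynomial $P$ one can compute a constraint system, over relations of arity at most two, that is satisfiable iff $P$ has a root in the nonnegative integers.*

**Proof** Use a separate copy of $R,S,N$ for each unknown, and impose conditions 1–4 on every copy. Substitute the corresponding $e_1-4$ for each unknown in $P=0$. Clear the denominators $1-\Pr[k_1]$, which are nonzero. Condition 1 is already a constraint, and Lemma 4.2 expresses everything else. The claim follows from Lemma 4.3. □

## 5. FROM ONE DATABASE TO TWO

### 5.1 Enforcing the Constraints

We now turn a constraint system into a twin system. The main case is an equality $\Pr[q]=\Pr[\tilde q]$. We let two hidden tuples change so that their effects on certain views cancel. Such a cancellation is possible for only one value of $\Pr[q]$. Using the same two tuples for $\tilde q$ then forces the equality.

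**PROPOSITION 5.1.** *From a constraint system $\Sigma$ one can compute a twin system $T$, with one constant $a$, such that:*

*(a) if $T$ has a solution, then $\Sigma$ is satisfiable;*

*(b) if $\Sigma$ is satisfiable, then $T$ is flexible.*

*Each relation of $\Sigma$ gains one attribute, and all other relations of $T$ have arity at most one.*

**Proof** Give every relation of $\Sigma$ a new first attribute. For a query $q$, let $q[x]$ be the result of putting $x$ in that position in every atom. In a TID over the new schema, the block of $a$ contains a TID over the old schema, on which $q$ has probability $\Pr[q[a]]$.

We add a group of queries to $T$ for each constraint, with its own fresh relations. For (a), we show that in any solution the block of $a$ satisfies the constraint.

For (b), we put one solution of $\Sigma$ in the block of $a$, in both $D$ and $D'$. We also take an element $b\ne a$ and make $R(b,\dots,b)$ certain for every relation $R$ of $\Sigma$, so that every $q[b]$ is certain. We then show how to fill in the fresh relations of each group for all $t$ near 1.

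**Case 1:** $\Pr[q]=0$. Declare $q[a]$ both steady and moving. Parts (a) and (b) are immediate.

**Case 2:** $\Pr[q]<1$. Take a fresh unary $U$. Declare $q[a]$ steady, $U(a)$ steady and positive, and
$$U(a)\wedge\exists x\,(U(x)\wedge q[x])$$
moving. If $\Pr[q[a]]=1$, the moving query has the same probability as $U(a)$ in both databases, which is impossible. This proves (a).

For (b), make $U(a)$ certain. The moving query has probability $1-(1-\Pr[q[a]])(1-\Pr[U(b)])$, which is strictly increasing in $\Pr[U(b)]$. Give $U(b)$ probability $1/2$ in $D$, and adjust it in $D'$ to obtain the ratio $t$.

**Case 3:** $\Pr[q]=\Pr[\tilde q]>0$. Take fresh unary relations $U,W,M$ and a fresh flag $H$. Let
$$c=\exists x\,(U(x)\wedge W(x)\wedge q[x]),\qquad d=\exists x\,(M(x)\wedge U(x)),$$
and define $\tilde c$ like $c$, with $\tilde q$ in place of $q$. Declare:

- positive: $q[a]$, $\ \tilde q[a]$, $\ U(a)\wedge W(a)\wedge H\wedge d$;
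- steady: $q[a]$, $\ \tilde q[a]$, $\ d$, $\ U(a)\wedge H$, $\ c$, $\ \tilde c$, $\ c\wedge U(a)\wedge H$, $\ \tilde c\wedge U(a)\wedge H$;
- moving: $U(a)$, $\ c\wedge d$, $\ \tilde c\wedge d$.

For (a), take a solution and let $\alpha>0$ be the common value of $\Pr[q[a]]$. Let $u,w$ be the probabilities of $U(a),W(a)$ in $D$, and $u',w'$ those in $D'$. All four are positive, and $u'\neq u$.

The common value of $\Pr[c]$ is less than 1. Otherwise the moving query $c\wedge d$ would have the same probability as the steady, positive query $d$. The value
$$\Pr[c\mid U(a)]=\frac{\Pr[c\wedge U(a)\wedge H]}{\Pr[U(a)\wedge H]}$$
is also the same in both databases. Let $L$ be the probability in $D$ that $c$ has no witness $x\ne a$. In $D$ we have
$$\Pr[\neg c]=(1-uw\alpha)L,\qquad\Pr[\neg c\mid U(a)]=(1-w\alpha)L,\tag{2}$$
and similarly in $D'$. Dividing eliminates $L$:
$$\frac{1-w\alpha}{1-uw\alpha}=\frac{1-w'\alpha}{1-u'w'\alpha}.\tag{3}$$
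After cross-multiplying and dividing by $\alpha$, this becomes
$$\alpha\,ww'(u'-u)=w(1-u)-w'(1-u').\tag{4}$$
The same argument for $\tilde c$ gives (4) with $\Pr[\tilde q[a]]$ in place of $\alpha$. Since $ww'(u'-u)\ne0$, the two probabilities are equal.

For (b), let $\alpha=\Pr[q[a]]=\Pr[\tilde q[a]]$. Every calculation below applies equally to $c$ and $\tilde c$. Make $U(b)$ certain in both databases. In $D$, give probability $1/2$ to $U(a),W(a),W(b),M(a),M(b)$ and $H$. In $D'$, give $H$ probability $1/(2t)$, and put
$$u'=t/2,\qquad w'=\frac{w(1-u)}{1-u'+\alpha w(u'-u)}.$$
Then (4) holds, and hence (3). Here $L=1-\Pr[W(b)]$. Choose the probability of $W(b)$ in $D'$ so that $\Pr[c]$ is unchanged. By (2) and (3), $\Pr[c\mid U(a)]$ is unchanged too.

It remains to choose $M$ in $D'$. In either database, put $\mu_0=\Pr[M(b)]$ and $\mu_1=(1-\mu_0)\Pr[M(a)]\Pr[U(a)]$. Then
$$\Pr[d]=\mu_0+\mu_1,\qquad\Pr[c\wedge d]=\mu_0\Pr[c]+\mu_1\Pr[c\mid U(a)].$$
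By (2), $\Pr[c]<\Pr[c\mid U(a)]$, so this linear system in $\mu_0,\mu_1$ is invertible. We can therefore keep $\Pr[d]$ fixed and multiply $\Pr[c\wedge d]$ by $t$. All the adjusted probabilities tend to $1/2$ as $t\to1$, so they are valid for $t$ near 1. □

### 5.2 Removing the Constant

A CQ cannot say that an element is unique. A twin system can.

**LEMMA 5.2.** *There is a flexible twin system without constants, over unary relations $A,B,K,J$, with the following property. In each database of any solution, there is exactly one element $x$ for which $K(x)\wedge A(x)$ has positive probability, and this probability is the same in both databases.*

**Proof** Let
$$c=\exists x\,(A(x)\wedge B(x)),\qquad g=\exists x\,(J(x)\wedge A(x)),$$
$$d_1=\exists x\,(K(x)\wedge A(x)),\qquad d_2=\exists x\,(K(x)\wedge B(x)),\qquad d_3=d_1\wedge d_2.$$
Declare $\exists x\,(K(x)\wedge J(x))$ both steady and moving. Also declare:

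- positive: $c\wedge d_3\wedge g$;
- steady: $c$, $\ g$, $\ c\wedge d_3\wedge g$, and $d_j$ and $c\wedge d_j$ for $j=1,2,3$;
- moving: $c\wedge d_1\wedge g$ and $c\wedge d_2\wedge g$.

Take a solution. In either database, let $X$ be the set of elements $x$ with $K(x)$ possible. Each $d_j$ depends only on the blocks of $X$, and $g$ only on the other blocks. So $\Pr[d_j\wedge g]=\Pr[d_j]\Pr[g]$ is the same in $D$ and $D'$, as are $\Pr[\neg c]$ and $\Pr[\neg c\wedge d_j]$.

It follows that $\Pr[\neg c\wedge d_j\wedge g]$ differs between the databases for $j=1,2$, and is the same for $j=3$. In particular $\Pr[\neg c]>0$. Lemma 3.3 gives
$$\Pr[\neg c\wedge d_j\wedge g]=\Pr[\neg c\wedge d_j]\cdot\Pr[g\mid\neg c].$$
Thus $\Pr[g\mid\neg c]$ differs between the databases, and in both of them
$$\Pr[\neg c\wedge d_1]>0,\qquad\Pr[\neg c\wedge d_2]>0,\qquad\Pr[\neg c\wedge d_3]=0.\tag{5}$$

Fix one database. Let $X_1$ contain the $x\in X$ with $A(x)$ possible and $B(x)$ not certain. Define $X_2$ with the roles of $A$ and $B$ exchanged. By (5), both sets are nonempty. Since $\Pr[\neg c]>0$, no element has both $A$ and $B$ certain.

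Suppose $x\in X_1$, $y\in X_2$ and $x\neq y$. The instance consisting of the certain tuples and $K(x),A(x),K(y),B(y)$ has positive probability and satisfies $\neg c\wedge d_3$. This contradicts (5). Hence $X_1=X_2=\{x\}$ for a single element $x$.

If another $z\in X$ had $A(z)$ possible, then $B(z)$ would be certain because $z\notin X_1$. Then $A(z)$ would be certain because $z\notin X_2$, which is impossible. So $x$ is the required unique element. The probability of $K(x)\wedge A(x)$ is $\Pr[d_1]$, which is steady.

For flexibility, use three elements $a,b_1,b_2$. Make $K(a),J(b_1),A(b_2)$ certain, and give $A(a),B(a),A(b_1)$ probability $1/2$. Give $B(b_1)$ and $B(b_2)$ probabilities $y$ and $z$, subject to $(1-y/2)(1-z)=3/8$. Here $d_3$ implies $c$, and all steady queries have probabilities independent of $y$. For $j=1,2$,
$$\Pr[c\wedge d_j\wedge g]=\frac14-\frac3{64}\cdot\frac{1-y}{1-y/2},$$
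which is strictly increasing in $y$. Take $y=z=1/2$ in $D$, and adjust $y$ in $D'$ to obtain the ratio $t$. □

### 5.3 Proof of Theorem 2.3

We use the Davis–Putnam–Robinson–Matiyasevich theorem [11]: the set of integer polynomials with a root in the nonnegative integers is complete for the recursively enumerable sets under many-one reductions.

Given $P$, construct $\Sigma$ by Proposition 4.4 and $T$ by Proposition 5.1. Replace each query $\psi$ of $T$ by
$$\exists x\,\big(K(x)\wedge A(x)\wedge\psi_x\big),$$
where $x$ is a new variable and $\psi_x$ has $x$ in place of $a$. Add the system of Lemma 5.2, whose relations we take to be fresh. Call the result $T^*$. It has no constants, and its relations have arity at most three.

Take a solution of $T^*$. Since there are no constants, we may rename the elements of each database separately so that the unique element of Lemma 5.2 is $a$. The replacement of $\psi$ then has probability $\Pr[K(a)\wedge A(a)]\cdot\Pr[\psi]$. The first factor is positive and the same in both databases. So we have a solution of $T$, and $P$ has a root.

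Conversely, if $P$ has a root, then $T$ is flexible. For $t$ near 1, combine a solution of $T$ with the solution constructed in Lemma 5.2. This gives a solution of $T^*$.

By Lemma 3.2, we obtain views that determine $V_1\wedge V_2$ iff $P$ has no root. Finally, the existence of a counterexample on a domain of a given size is an existential sentence over the reals, and is decidable. Hence non-determinacy is recursively enumerable. □

The use of flags is inessential in this theorem, since a flag $Y$ can be replaced by $\exists y\,Y(y)$.

## 6. EXTENSIONS

### 6.1 A Fixed Policy of Safe Views

The views above have self-joins and depend on the input polynomial. With head variables, neither feature is needed. A query is *safe* if its probabilities on TIDs can be computed in polynomial time [5].

**THEOREM 6.1.** *There is a fixed set of thirteen safe, self-join-free CQ views, each with at most four atoms, such that it is undecidable whether they determine a given conjunction $Q$ of ground tuples over $\mathcal{IND}$. This holds even under the promise that either $Q$ is determined, or there are TIDs $D,D'$ that agree on the views with $Q(D)\ge0.99$ and $Q(D')\le0.01$.*

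We need a lemma that generalizes Example 2.2. For $p\in[0,1]^n$ let $G(p)=1-\prod_i(1-p_i)$.

**LEMMA 6.2.** *Fix $0<t<1$ and let $h(p)=G(tp)/G(p)$ for $p\neq0$. If $u$ has at least two nonzero coordinates, $0\le p\le u$ and $p\notin\{0,u\}$, then $h(p)<h(u)$.*

**Proof** Vary one coordinate $s=p_j$. Put $A=\prod_{i\ne j}(1-p_i)$ and $B=\prod_{i\ne j}(1-tp_i)$, so that
$$h=\frac{1-B+tBs}{1-A+As}.$$
If the other coordinates are all zero, then $h=t$. Otherwise the derivative has the sign of $tB(1-A)-A(1-B)$. This is positive if $A=0$. If $A>0$, it is positive iff $1/B-1<t(1/A-1)$. That inequality follows from the strict convexity of $\tau\mapsto\prod_{i\ne j}(1-\tau p_i)^{-1}$ on $[0,1]$.

Now raise the coordinates of $p$ to those of $u$, one at a time. No step decreases $h$. In the last step that changes a coordinate, some other coordinate is nonzero, so $h$ strictly increases. □

**Proof of Theorem 6.1** Let
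$$\varphi_1(i,x,z)=E(i,x,z),\qquad\varphi_3(i,x,z)=\exists y\,(E(i,x,y)\wedge F(i,y,z)),$$
$$\varphi_2(i,x,z)=F(i,x,z),\qquad\varphi_4(i,x,z)=\exists y\,(F(i,x,y)\wedge E(i,y,z)).$$
With a flag $Z$, the views are
$$E(i,x,z),\quad F(i,x,z),\quad N(i),\quad Z\wedge U(r,i),\quad Z\wedge N(i)\wedge\varphi_3(i,x,z),$$
and, for $k=1,\dots,4$,
$$Y_k(r)\wedge\exists i\,U(r,i),\qquad Y_k(r)\wedge\exists i\,(U(r,i)\wedge\varphi_k(i,x,z)).\tag{6}$$
They are safe because every conjunction and every quantifier combines independent events.

*The reduction.* Slobodskoi [18] proved that it is undecidable whether a given word $w$, in a given finitely presented group, maps to 1 in every finite quotient (see also [2]). Introduce a letter $e$, letters for inverses, and letters for the prefixes of $w$ and of the relators. We may then assume that $w$ is a letter of the alphabet $\Gamma$, and that the group is presented as a monoid by $e=1$ and equations $gh=g'h'$ between distinct two-letter words. We include $ge=eg$ for all $g\in\Gamma\setminus\{e\}$. Add two marker letters $\ell,m$ to obtain $\Gamma^+$, and add the equation $\ell e=\ell\ell$.

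A *color* is a constant $[g,h]$ with $g,h\in\Gamma^+$. A *bundle* is a constant $r$ with a type and a set $I_r$ of at least two colors. We use the following bundles:

- type 1: $\{[g,h]:h\in\Gamma^+\}$ for each $g\in\Gamma^+$;
- type 2: $\{[g,h]:g\in\Gamma^+\}$ for each $h\in\Gamma^+$;
- type 3: $\{[g,h],[g',h']\}$ for each equation $gh=g'h'$;
- type 4: $\{[h,g],[h',g']\}$ for each equation $gh=g'h'$.

Let $\beta$ be the number of bundles. Choose a rational $\tau\in(0,1)$ with $\tau^{\beta+1}\ge0.99$, and an integer $n$ with $\tau^n\le0.01$. The query $Q$ is the conjunction of:

- $Z$, $\ N([\ell,m])$, and $U(*,1),\dots,U(*,n)$, where $*$ is a new constant;
- $Y_k(r)$ and $U(r,i)$, for each bundle $r$ of type $k$ and each $i\in I_r$;
- $E([g,g],x,z)$ and $F([g,g],x,z)$, for $(g,x,z)$ equal to $(\ell,s_0,s_0)$, $(w,s_0,s_1)$, $(e,s_1,s_1)$ and $(m,s_1,s_1)$, where $s_0,s_1$ are new constants.

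*A finite quotient gives a counterexample.* Suppose $\pi(w)\ne1$ in a finite quotient. Identify $s_0$ with 1 and $s_1$ with $\pi(w)$. Let $R_g=\{(x,x\pi(g))\}$ for $g\in\Gamma$, where $x$ ranges over the quotient. Let $R_\ell=\{(s_0,s_0)\}$ and $R_m=\{(s_1,s_1)\}$. Composed from left to right, these relations satisfy all equations, and $R_\ell R_m=\emptyset$.

In both databases, let $E([g,h],\cdot,\cdot)=R_g$, $F([g,h],\cdot,\cdot)=R_h$ and $N=\{[\ell,m]\}$ with certainty. Give the other tuples of $Q$ the following probabilities:

| | $Z$ | $U(\cdot,\cdot)$ | $Y_k(r)$ |
|---|---|---|---|
| $D$ | $\tau$ | $1$ | $1-(1-\tau)^{\lvert I_r\rvert}$ |
| $D'$ | $1$ | $\tau$ | $1$ |

For a bundle $r$ of type $k$, the formula $\varphi_k(i,x,z)$ holds for all $i\in I_r$ or for none. Hence the databases agree on (6). They also agree on the first four views, and the fifth is empty. Finally $Q(D)\ge\tau^{\beta+1}$ and $Q(D')\le\tau^n$.

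*A counterexample gives a finite quotient.* Suppose $D,D'$ agree on the views but not on $Q$. Then $Q$ has positive probability in one of them, and hence in both, since it is equivalent to a conjunction of tuples each of which is implied by a view tuple of positive probability. The relations $E,F,N$ coincide in $D$ and $D'$. All probabilities in $U$ are multiplied in $D'$ by $t=Z(D)/Z(D')$. If $t=1$, the first view in (6) shows that all tuples of $Q$ have equal probabilities in $D$ and $D'$, a contradiction. By symmetry, assume $t<1$.

Fix a bundle $r$ of type $k$ and elements $x,z$. In $D$, put $u_i=\Pr[U(r,i)]$ and $p_i=u_i\Pr[\varphi_k(i,x,z)]$, for all elements $i$. If $p\ne0$, agreement on (6) gives $h(p)=h(u)$, and so $p=u$ by Lemma 6.2. Hence $\varphi_k(i,x,z)$ has positive probability for all $i\in I_r$ or for none.

By the bundles of types 1 and 2, the possible pairs in $E([g,h],\cdot,\cdot)$ form a relation $E_g$ that does not depend on $h$. Likewise, those in $F([g,h],\cdot,\cdot)$ form a relation $F_h$. The other bundles give $E_gF_h=E_{g'}F_{h'}$ and $F_gE_h=F_{g'}E_{h'}$ for every equation. Since $t\neq1$, the fifth view gives $E_\ell F_m=\emptyset$.

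Take two copies of the finite set of elements in use. Let $R_g$ act as $E_g$ from the first copy to the second, and as $F_g$ from the second to the first. These relations satisfy all the two-letter equations. In particular, $R_e$ is central in the finite monoid $\mathcal M$ generated by the $R_g$, $g\in\Gamma$.

Choose $\omega\ge1$ such that $\epsilon=R_e^\omega$ is idempotent. The map $g\mapsto R_gR_e^{2\omega-1}$ preserves the two-letter equations over $\Gamma$, and sends $e$ to the identity of the monoid $\epsilon\mathcal M$. It thus defines a finite quotient of the group. If $w$ maps to the identity, then
$$R_\ell R_wR_e^{2\omega-1}R_m=R_\ell R_e^{2\omega}R_m=R_\ell^{2\omega+1}R_m.$$
By the tuples of $Q$, the left side contains a pair starting in the first copy. On the right side, the last two steps of such a pair lie in $E_\ell F_m=\emptyset$. This is a contradiction, so $w$ is nontrivial in a finite quotient. □

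### 6.2 Boolean Queries without Self-Joins

Theorem 2.3 needs self-joins. Without them, the criterion that Kwiecień, Marcinkowski and Ostropolski-Nalewaja [10] found for bag semantics carries over.

Let $\mathbf V_Q$ be the set of views implied by $Q$. Let $c_1,\dots,c_m$ be the connected components of $Q$ and of these views, up to renaming variables. Associate with each of these queries the 0/1 vector recording which components it has.

**THEOREM 6.3.** *Let the views and $Q$ be Boolean self-join-free CQs without constants. The views determine $Q$ over $\mathcal{IND}$ iff the vector of $Q$ is in the linear span of the vectors of $\mathbf V_Q$. This can be tested in polynomial time.*

**Proof** Replace flags by unary relations as above. The components of a self-join-free query are independent, so its probability is the product of theirs. Suppose the span condition holds. If a view in $\mathbf V_Q$ has probability 0, then so does $Q$. Otherwise $\log\Pr[Q]$ is a fixed linear combination of the logarithms of these views' probabilities.

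Suppose the condition fails. Take the disjoint union of the canonical instances of $c_1,\dots,c_m$, and give every tuple of the $j$-th part probability $p_j\in(0,1)$. This instance maps homomorphically to $Q$, so views outside $\mathbf V_Q$ have probability 0.

The function $f_k=-\log(1-\Pr[c_k])$ is a sum of one term for each part. It depends on $p_j$ only if $c_k$ maps to $c_j$, and $\partial f_j/\partial p_j>0$. Homomorphism is a partial order on self-join-free queries up to renaming. Hence the Jacobian of $(f_k)_k$ is triangular in a suitable order, and invertible. The vectors $(\log\Pr[c_k])_k$ therefore fill an open set. Moving in a direction orthogonal to the vectors of $\mathbf V_Q$, but not to that of $Q$, gives a counterexample.

For the running time, a homomorphism between self-join-free queries is forced atom by atom, and the rest is linear algebra. □

### 6.3 Unrestricted Correlations

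Over $\mathcal{ALL}$, only linear rewritings are possible. Here the views and the query may be unions of CQs, with constants and head variables. As usual, each head variable must occur in every disjunct.

**THEOREM 6.4.** *Determinacy over $\mathcal{ALL}$ is decidable for unions of CQs. A grounding $q$ of $Q$ is determined iff, as a 0/1 function of the instance, it is a linear combination of the groundings of views over $C$, where $C$ is the set of constants in $q$ and in the views.*

**Proof** Sufficiency is linearity of expectation. Suppose $q$ is not such a combination. By linear duality there is a finite signed combination $\nu$ of instances on which every grounding of a view over $C$ has total value 0, and $q$ has total value 1.

We must also cancel the other groundings. Let $k$ bound the number of head variables. For each instance $I$ in $\nu$, take copies $I_0,\dots,I_k$ that fix $C$ and otherwise use disjoint elements. Replace $I$ by the formal combination
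$$\sum_{\emptyset\ne S\subseteq\{0,\dots,k\}}(-1)^{|S|+1}I_S,\qquad\text{where } I_S=\bigcup_{j\in S}I_j.$$
Each $I_S$ is homomorphically equivalent to $I$ over $C$, and the coefficients sum to 1. So $q$ and the groundings over $C$ keep their values.

Now take a grounding with a constant outside $C$. Some copy $I_j$ contains none of its constants outside $C$, and the grounding is false on $I_j$. For nonempty $S$ with $j\notin S$, it has the same value on $I_S$ and $I_{S\cup\{j\}}$, because $I_j$ can be folded onto another copy. Its total value is therefore 0.

Add a multiple of the empty instance so that the total weight is zero. The positive and negative parts, once normalized, are two probabilistic databases that agree on all views and differ on $q$.

The criterion is decidable. There are finitely many groundings $q$ up to renaming constants. For each, every attainable vector of truth values is attained on an instance of bounded size, obtained by keeping one match for each true query. □

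## 7. RELATED WORK

Authorization views were proposed in [16], and determinacy remains the basis of view-based enforcement [19]. Nash, Segoufin and Vianu [13] showed that determinacy on deterministic data is decidable for Boolean CQ views. They also showed that it is undecidable for unions of CQs, by a reduction from a finite word problem. Gogacz and Marcinkowski [6, 7] proved undecidability for CQs with head variables. Sec. 6.1 borrows from these papers the use of word problems and of colored copies of a schema. Their results do not imply ours: every query in our two reductions is equivalent to a conjunction of view tuples, and so is determined over $\mathcal{DET}$.

The closest result to Theorem 2.3 is that of [10]. Under bag semantics, determinacy is decidable for Boolean CQs, and becomes undecidable when unions are added. Over TIDs we need no unions, because conditional independence supplies addition. Containment of CQs under bag semantics was recently shown undecidable [20, 21]. That problem compares two counts on one database, and does not involve views.

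For probabilistic data, certain answers are defined in [14]. Its complexity bounds concern a given database on a fixed finite domain, in the spirit of [1]. Ré and Suciu [15] study when a view can be represented by a probabilistic table, and when a query is well defined on a partial representation. Other work treats probabilistic views in data integration [4], rewritings for probabilistic XML [3], and the opposite question of when a view reveals nothing about a query [12]. We know of no published decision procedure or undecidability proof for CQ determinacy over $\mathcal{IND}$.

Hilbert's tenth problem was applied to query containment in [9]. Obtaining integers from the equality case of an inequality, as in Lemma 4.3, follows an idea used by Hatami and Norin [8] for graph densities. Recovering addition from multiplicative identities, as in Lemma 4.2, goes back to Robinson [17].

## 8. CONCLUSION

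We have shown that no algorithm recognizes the queries that a policy determines over tuple-independent databases. This holds for Boolean CQs with self-joins, and also for a fixed policy of safe views with head variables. The problem is decidable for Boolean CQs without self-joins or constants, and for unions of CQs under arbitrary correlations. A system that assumes independence and checks conjunctive queries in advance must therefore use an incomplete test or restrict its language. We have not settled the case in which the views and the query are all self-join-free and may have head variables.
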